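# Other Classes as Side Information: The Competitive Sample Complexity of Multiclass Sequence Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier receives one training sequence from each of $M$ distributions and must identify the source of a test sequence. We ask how many samples it needs to succeed whenever a label-invariant oracle that knows the distributions succeeds with $n$ samples. The published bounds, due to Acharya et al. (2012), concern two classes and place the answer between $n^{7/6}$ and $n^{3/2}$. For every fixed $M\ge3$, we prove that the answer is $n^{7/4-3/(2M)}$ up to logarithmic factors, with no restriction on the alphabet. The exponent is $5/4$ for three classes and exceeds $3/2$ for seven or more. Comparing two classes without using the other training sequences requires order $n^{7/4}$ samples or more, even for three classes. The upper bound rests on a Hellinger inequality for permutation mixtures that accounts for the information in the complete frequency profile.

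## 1. Introduction

If the names of symbols carry no meaning, a classifier can recognize a symbol only by how often it occurs in each sequence. This remains true when the classifier is designed with knowledge of the source distributions. Acharya, Das, Jafarpour, Orlitsky, Pan and Suresh (2012) take the best such classifier as a benchmark. For two classes they show that, up to logarithmic factors, $n^{3/2}$ samples suffice to match its $n$-sample performance and $n^{7/6}$ samples are necessary. Neither bound involves the alphabet size.

One might expect the multiclass problem to reduce to the binary one by comparing classes in pairs. The oracle, however, sees every training sequence. The counts of a symbol in classes $3,\ldots,M$ may reveal which symbol it is, and hence whether it favors class 1 or class 2. The other classes act as side information, and the binary upper bound does not apply.

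We determine the cost of competing with this oracle. Write $N_M(n)$ for the required sequence length. For every fixed $M\ge3$,

$$
N_M(n)=n^{\alpha_M}\ \text{ up to logarithmic factors},\qquad \alpha_M=\frac74-\frac3{2M}.
$$

Thus $\alpha_3=5/4$, $\alpha_4=11/8$ and $\alpha_6=3/2$.

The argument has three parts. Section 3 proves the lower bound and shows that pairwise comparison is polynomially suboptimal. Section 4 bounds the Hellinger distance between two permutation mixtures by a quadratic expression in their components and a remainder due to rare outcomes. Section 5 estimates this expression from data and obtains a matching classifier.

**Related work and scope.** The competitive formulation is due to Acharya et al. (2011, 2012). We know of no earlier upper bound on $N_M(n)$ for $M\ge3$. Worst-case classification rates (Huang and Meyn, 2012) and local minimax testing rates (Lam-Weil et al., 2019) use different benchmarks. Our lower bound embeds a closeness-testing instance of the kind introduced by Batu et al. (2013). The factor $k^{3/4}$ for Hellinger closeness testing on $k$ symbols is due to Diakonikolas and Kane (2016).

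Han and Niles-Weed (2024) and Liang and Han (2025) compare a permutation mixture with its i.i.d. counterpart. The former also compare two mixtures that differ in one component. Lemma 6 uses their method of permanents and complex Gaussian variables, and allows every component to change. Lemma 7 combines matrix scaling with the van der Waerden bound, as in Linial et al. (2000). Valiant (2011) applied Poisson approximation to profiles of rare symbols, and Han et al. (2018) localized probabilities by a pilot sample. The new steps are the Hellinger inequality in Theorem 8 and its application to symbols that are frequent in some classes and very rare in others.

Throughout, $M$ is fixed and the oracle's error is a constant. We determine the exponent of $n$, but not the power of $\log n$.

## 2. Model and profile laws

Let $p=(p_1,\ldots,p_M)$ be distributions on $\mathbb N$, with $M\ge3$. At length $n$, the data are independent sequences $X_j\sim p_j^{\otimes n}$ for $j\in[M]$, and $Z\sim p_{j^*}^{\otimes n}$. A classifier, possibly randomized, outputs a guess for $j^*$. Its *error on $p$* is the largest probability of a wrong guess over $j^*\in[M]$. It is *symmetric* if its output law is unchanged when one bijection of $\mathbb N$ is applied to all $M+1$ sequences.

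Call $p$ *$n$-classifiable* if some symmetric classifier, which may depend on $p$, has error at most $1/3$ at length $n$. Let $N_M(n)$ be the least length at which a single classifier has error at most $1/3$ on every $n$-classifiable $p$. This classifier is not required to be symmetric.

**Theorem 1 (Competitive sample complexity).** *For each $M\ge3$ there are $c,C>0$ such that, for all sufficiently large $n$,*

$$
c\,n^{\alpha_M}(\log n)^{-3/4}\le N_M(n)\le C\,n^{\alpha_M}(\log n)^{3M+12}.
$$

*The upper bound is attained by a symmetric classifier whose error tends to zero uniformly over $n$-classifiable tuples.*

**Conventions.** The constants $c,C$ and all asymptotic notation depend only on $M$. We assume that $n$ is large. We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $\mathrm{TV}\le H$, $H^2\le\chi^2$, and $H^2$ is subadditive over products.

Let $\pi_\lambda$ be the Poisson mass function with mean $\lambda$. For $\gamma>0$, direct summation gives

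$$
\sum_s\frac{\pi_\lambda(s)\pi_{\lambda'}(s)}{\pi_\gamma(s)}=\exp\frac{(\lambda-\gamma)(\lambda'-\gamma)}{\gamma}.\tag{1}
$$

If $V$ is Poisson or a sum of independent Bernoulli variables, with mean $\mu$, then

$$
\mathbb P\big(|\sqrt V-\sqrt\mu|>t\big)\le2e^{-t^2}.\tag{2}
$$

This follows from the Chernoff bound and $v\log(v/\mu)-v+\mu\ge(\sqrt v-\sqrt\mu)^2$.

**Poisson counts.** Put $\nu=2n$ and $\lambda_{it}=\nu p_t(i)$. To compare classes 1 and 2, define

$$
P_i=\Big(\bigotimes_{t=1}^M\pi_{\lambda_{it}}\Big)\otimes\pi_{\lambda_{i1}},\qquad
Q_i=\Big(\bigotimes_{t=1}^M\pi_{\lambda_{it}}\Big)\otimes\pi_{\lambda_{i2}}.\tag{3}
$$

These are the laws of the $M+1$ counts of symbol $i$ when the sequence lengths are independent $\operatorname{Poi}(\nu)$ variables. The counts are independent across symbols. The *profile* is the multiset of nonzero count vectors. Let $\mathcal D(p)$ be the total variation distance between its laws under $\bigotimes_iP_i$ and $\bigotimes_iQ_i$.

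**Lemma 2 (Reduction to profiles).** *If $p$ is $n$-classifiable, then $\mathcal D(p)\ge1/4$.*

*Proof.* Given the Poisson counts, order each sample uniformly at random. With probability $1-o(1)$ all samples have length at least $n$. In that case apply the oracle to their first $n$ entries, and otherwise output 1. Two count arrays with the same profile differ by a bijection of $\mathbb N$. By symmetry, the conditional probability of output 1 is therefore a function of the profile. Its mean is at least $2/3-o(1)$ under the first law and at most $1/3+o(1)$ under the second. ∎

## 3. Lower bounds from side information

We first construct the two classes that are hard to separate. Let $k\le n$, with $k\to\infty$, and put

$$
N=\lfloor c_0nk^{3/4}\rfloor,\qquad \mu=\frac{80}{nk},
$$

where $c_0$ is a small absolute constant. Independently for each $x\in[k]$, draw weights

$$
(w_1(x),w_2(x))=
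\begin{cases}
\big(\tfrac1{2N},\tfrac1{2N}\big)&\text{with probability }1/2,\\
(\mu,0)&\text{with probability }1/4,\\
(0,\mu)&\text{with probability }1/4.
\end{cases}
$$

Add a symbol $0$ with $w_1(0)=w_2(0)=1$, and normalize $w_j$ to obtain $p_j$. Since $N\ge k$, both normalizing sums lie in $[1,2]$.

Let $A_+$ be the set of symbols with weights $(\mu,0)$. With probability $1-o(1)$ we have $|A_+|\ge k/5$. Every $x\in A_+$ satisfies

$$
p_1(x)\ge\frac{40}{nk},\qquad p_2(x)=0.\tag{4}
$$

**Lemma 3 (A hard pair).** *At length $N$, the laws of $(X_1,X_2,Z)$ under $j^*=1$ and $j^*=2$, averaged over the weights, are within total variation $1/10+o(1)$.*

*Proof.* Replace a sample from $p_j$ by Poisson counts with means $2Nw_j(x)$. With probability $1-o(1)$ these supply $N$ independent draws from $p_j$. It therefore suffices to compare the Poisson counts.

The symbol $0$ has the same law under both hypotheses. The other count triples are i.i.d., with law $\Pi_1$ or $\Pi_2$. Put $u=2N\mu$, which is at most one. Then $\Pi_2\ge\frac12\pi_1^{\otimes3}$ and

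$$
\Pi_1-\Pi_2=\tfrac14\big[(\pi_u-\pi_0)\otimes\pi_0-\pi_0\otimes(\pi_u-\pi_0)\big]\otimes(\pi_u-\pi_0).
$$

By (1), $\sum\pi_0^2/\pi_1=e$ and

$$
\sum\frac{(\pi_u-\pi_0)^2}{\pi_1}=e^{(1-u)^2}-2e^{1-u}+e=O(u^2).
$$

Hence $H^2(\Pi_1^{\otimes k},\Pi_2^{\otimes k})=O(ku^4)=O(c_0^4)$. Choose $c_0$ so that this is at most $1/100$. ∎

The remaining classes can be chosen so that the oracle recognizes each of the $k$ symbols.

**Theorem 4 (Lower bound for all classifiers).** *We have $N_M(n)\ge c\,n\,(n/\log n)^{3(M-2)/(4M)}$.*

*Proof.* Let $m=\lfloor(n/(256\log n))^{1/M}\rfloor$ and $k=m^{M-2}$. Identify $[k]$ with the grid of points $x=(x_3,\ldots,x_M)\in[m]^{M-2}$. For $j\ge3$, set

$$
p_j(x)=\frac{m+x_j}{4mk}.
$$

Put the remaining mass of $p_j$, which is at least $1/2$, on a new symbol $*_j$.

The oracle *decodes* a symbol as $x$ if, for every $j\ge3$, its count in $X_j$ differs from $np_j(x)$ by less than $n/(8mk)$. At most one grid point qualifies. Since $p_j(x)\le1/(2k)$, Bernstein's inequality bounds the probability that a given count of $x$ misses its interval by

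$$
2\exp\Big(-\frac{n}{128m^2k}\Big)\le2n^{-2}.
$$

Thus, with probability $1-o(1)$, every grid symbol is decoded correctly and $*_j$ is the only symbol occurring more than $n/4$ times in $X_j$. The symbol $0$ is never decoded.

The oracle outputs $j\ge3$ if $Z$ contains a symbol occurring more than $n/4$ times in $X_j$, taking the smallest such $j$. Failing that, it outputs 1 if $Z$ contains a symbol decoded as a point of $A_+$, and 2 otherwise. This rule is symmetric. Its error is $o(1)$ when $j^*\ge2$. If $|A_+|\ge k/5$, then (4) bounds its error for $j^*=1$ by $e^{-8}+o(1)$. Hence $p$ is $n$-classifiable with probability $1-o(1)$.

If $N_M(n)\le N$, a single classifier would distinguish $j^*=1$ from $j^*=2$ with average advantage at least $1/3-o(1)$. But $X_3,\ldots,X_M$ have fixed laws and are independent of the weights. This contradicts Lemma 3. ∎

Since $3(M-2)/(4M)<3/4$, this proves the lower bound in Theorem 1. A different choice of the remaining classes shows that they must be used.

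**Proposition 5 (Failure of pairwise comparison).** *Suppose a rule sees only $(X_1,X_2,Z)$ and identifies $j^*\in\{1,2\}$ with probability at least $2/3$ on every $n$-classifiable $M$-tuple. Then it needs length at least $cn^{7/4}$.*

*Proof.* Take $k=n$. Let $p_3$ give mass $1/(2n)$ to each point of $A_+$ and the rest to $*_3$. For $j\ge4$, let $p_j$ be the point mass at $*_j$. The oracle recognizes classes $j\ge3$ as before. Failing that, it outputs 1 if $Z$ and $X_3$ share a symbol, and 2 otherwise.

Suppose $|A_+|\ge n/5$. The expected number of distinct points of $A_+$ in $X_3$ is at least $(1-e^{-1/2})n/5$. By the bounded-differences inequality, this number exceeds $n/20$ with probability $1-o(1)$. By (4), the oracle's error is at most $e^{-2}+o(1)$. So $p$ is $n$-classifiable with probability $1-o(1)$, and Lemma 3 applies. ∎

## 4. Comparing two permutation mixtures

In this section $P_1,\ldots,P_m$ and $Q_1,\ldots,Q_m$ are arbitrary distributions on a countable set $\mathcal Z$. Draw one observation from each $P_i$ independently and list the observations in uniformly random order. Call the resulting law $\mathsf P$, and define $\mathsf Q$ in the same way. Put $\bar P=m^{-1}\sum_iP_i$ and $\bar Q=m^{-1}\sum_iQ_i$.

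Fix a strictly positive distribution $G$ on $\mathcal Z$. For functions $f,f_1,\ldots,f_m$ on $\mathcal Z$, define

$$
\|f\|^2=\sum_z\frac{f(z)^2}{mG(z)},\qquad
\mathcal E\big((f_i)_i\big)=\Big\|\sum_if_i\Big\|^2+\sum_i\|f_i\|^2.
$$

We call $E=\mathcal E((Q_i-P_i)_i)$ the *energy* of the pair, and work under the condition

$$
\mathcal E\big((P_i-G)_i\big)+E\le\frac1{50}.\tag{5}
$$

**Lemma 6 (Quadratic comparison).** *Under (5), $\sum(\mathsf P-\mathsf Q)^2/G^{\otimes m}\le CE$ for an absolute constant $C$.*

*Proof.* The functions $u_i=P_i/G-1$ and $v_i=Q_i/G-1$ are centered in $L^2(G)$. Expanding a permanent gives

$$
\sum\frac{\mathsf P\,\mathsf Q}{G^{\otimes m}}
=\frac{\operatorname{per}\big(1+\langle u_i,v_j\rangle\big)_{i,j}}{m!}
=\sum_{r=0}^m\frac{(m-r)!}{m!}\sum_{|S|=|T|=r}\operatorname{per}\big(\langle u_i,v_j\rangle\big)_{i\in S,\,j\in T}.
$$

Let $g=(g_1+\mathrm ig_2)/\sqrt2$, where $g_1,g_2$ are independent isonormal Gaussian processes on $L^2(G)$. By Wick's formula, the expectation of $\prod_{i\in S}g(u_i)\prod_{j\in T}\overline{g(v_j)}$ equals the last permanent when $|S|=|T|$, and is zero otherwise.

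Let $e_r$ be the elementary symmetric polynomial of degree $r$. Applying the identity to each term of $(\mathsf P-\mathsf Q)^2$ gives

$$
\sum\frac{(\mathsf P-\mathsf Q)^2}{G^{\otimes m}}
=\sum_{r=0}^m\frac{(m-r)!}{m!}\,\mathbb E\big|e_r\big((g(u_i))_i\big)-e_r\big((g(v_i))_i\big)\big|^2.
$$

We have $m!/(m-r)!\ge(m!)^{r/m}\ge(m/e)^r$. Since terms of different degrees are orthogonal, the right side is at most $\mathbb E|\Psi(1)-\Psi(0)|^2$, where

$$
\Psi(t)=\prod_i(1+\xi_i+t\zeta_i),\qquad
\xi_i=\sqrt{e/m}\;g(u_i),\qquad \zeta_i=\sqrt{e/m}\;g(v_i-u_i).
$$

Put $X^2=|\sum\xi_i|^2+\sum|\xi_i|^2$ and $Y^2=|\sum\zeta_i|^2+\sum|\zeta_i|^2$. Then $\mathbb EY^2=eE$ and $\mathbb E(X^2+Y^2)\le e/50$. If $Y=0$, then $\Psi$ is constant. Otherwise, the inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ shows that, for complex $t$ with $|t|\le1+1/Y$,

$$
|\Psi(t)|\le\exp\big(X+(Y+1)+X^2+(Y+1)^2\big)\le\exp(5+2X^2+2Y^2).
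$$

Cauchy's estimate on discs of radius $1/Y$ centered in $[0,1]$ gives

$$
|\Psi(1)-\Psi(0)|\le Y\exp(5+2X^2+2Y^2).
$$

The squared norm of a centered circular complex Gaussian vector is a nonnegative linear combination of independent standard exponential variables. Consequently,

$$
\mathbb EY^4\le2(eE)^2,\qquad \mathbb E\exp\big(8(X^2+Y^2)\big)\le(1-8e/50)^{-1}\le2.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

To pass to Hellinger distance, we need a lower bound on $\mathsf P$. When $\bar P(z)>0$, let

$$
\kappa_i(z)=\frac{P_i(z)}{m\bar P(z)}.
$$

This is the posterior probability that an observation came from component $i$, given only its own value $z$. Call $z$ *balanced* if $\kappa_i(z)\ge1/(2m)$ for every $i$.

In the full sample, each component is used exactly once. The single-observation posteriors ignore this constraint. For $\mathbf z=(z_1,\ldots,z_m)$, they violate it by

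$$
\Delta_i(\mathbf z)=\sum_{j=1}^m\kappa_i(z_j)-1.
$$

**Lemma 7 (Pointwise lower bound).** *Suppose $\bar P^{\otimes m}(\mathbf z)>0$, at least $m/2$ entries of $\mathbf z$ are balanced, and $\|\Delta(\mathbf z)\|_2\le1/4$. Then $\mathsf P(\mathbf z)\ge\frac12\bar P^{\otimes m}(\mathbf z)$.*

*Proof.* The matrix $A_{ij}=\kappa_i(z_j)$ has unit column sums, and

$$
\frac{\mathsf P(\mathbf z)}{\bar P^{\otimes m}(\mathbf z)}=\frac{m^m}{m!}\operatorname{per}A.
$$

Every doubly stochastic matrix $B$ supported within the support of $A$ satisfies

$$
\frac{m^m}{m!}\operatorname{per}A\ge\exp\Big(-\sum_{i,j}B_{ij}\log\frac{B_{ij}}{A_{ij}}\Big).\tag{6}
$$

Indeed, any positive matrix can be written as $A_{ij}=a_iD_{ij}a'_j$ with $D$ doubly stochastic (Sinkhorn, 1964). The van der Waerden bound states that $\operatorname{per}D\ge m!/m^m$ (Egorychev, 1981; Falikman, 1981). Thus the left side of (6) is at least $\prod_ia_i\prod_ja'_j$. The right side is at most this product because $\sum B_{ij}\log(B_{ij}/D_{ij})\ge0$. For nonnegative $A$, add a positive constant to every entry and let it tend to zero.

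Let $b\ge m/2$ be the number of balanced columns. Set $B_{ij}=A_{ij}-\Delta_i/b$ in these columns and $B_{ij}=A_{ij}$ elsewhere. Since $\sum_i\Delta_i=0$ and $|\Delta_i|/b\le1/(2m)$, the matrix $B$ is doubly stochastic. Summing over the support of $A$,

$$
\sum B_{ij}\log\frac{B_{ij}}{A_{ij}}
\le\sum\frac{(B_{ij}-A_{ij})^2}{A_{ij}}
\le\frac{2m}{b}\|\Delta\|_2^2\le\frac14.
$$

Now apply (6). ∎

**Theorem 8 (Hellinger comparison).** *Let $\beta=\bar P^{\otimes m}\{\mathsf P<\frac12\bar P^{\otimes m}\}$. Under (5), for an absolute constant $C$,*

$$
H^2(\mathsf P,\mathsf Q)\le CE+C\sqrt{E\big(\beta+\|m(\bar P-G)\|^2\big)}.
$$

*Proof.* Let $\mathcal B=\{\mathsf P<G^{\otimes m}/8\}$. Outside $\mathcal B$, we have $(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2\le8(\mathsf P-\mathsf Q)^2/G^{\otimes m}$. On $\mathcal B$, use $(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2\le|\mathsf P-\mathsf Q|$ and Cauchy–Schwarz. Lemma 6 then yields

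$$
H^2(\mathsf P,\mathsf Q)\le CE+\sqrt{CE\;G^{\otimes m}(\mathcal B)}.
$$

The set where $\bar P^{\otimes m}<G^{\otimes m}/4$ has $G^{\otimes m}$-probability at most

$$
4H^2(\bar P^{\otimes m},G^{\otimes m})\le4m\chi^2(\bar P\|G)=4\|m(\bar P-G)\|^2.
$$

On the rest of $\mathcal B$, both $G^{\otimes m}\le4\bar P^{\otimes m}$ and $\mathsf P<\bar P^{\otimes m}/2$ hold. That part has $G^{\otimes m}$-probability at most $4\beta$. ∎

## 5. A matching classifier

Return to the laws (3), and set

$$
L=\log n,\qquad R=\big\lceil L^{3M+12}n^{3(M-2)/(4M)}\big\rceil .
$$

**Proposition 9 (Closeness testing with side information).** *There is a symmetric test, using $O(Rn)$ samples from each of $p_1,\ldots,p_M$, with the following properties uniformly in $p$. If $p_1=p_2$, it accepts with probability $1-o(1)$. If $\mathcal D(p)\ge1/4$, it rejects with probability $1-o(1)$.*

The test has three stages, which use independent Poisson samples. It accepts if no stage rejects. We describe the stages in Sections 5.1 and 5.3 and complete the proof in Section 5.4.

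### 5.1 Stage one: grouping the symbols

Put

$$
\rho=\frac{L}{\sqrt R},\qquad \tau=\frac{L^{12}}R,\qquad \eta=L^{-4},\qquad \psi(\lambda)=2\sqrt\lambda+\log\lambda .
$$

Note that $n^{-1}\le\tau\le n^{-1/4}$. Draw counts with means $R\lambda_{it}$ and divide by $R$ to obtain estimates $\hat\lambda_{it}$. By Appendix A, with probability $1-o(1)$,

$$
\Big|\sqrt{\hat\lambda_{it}}-\sqrt{\lambda_{it}}\Big|\le\rho\quad\text{for all }i\in\mathbb N,\ t\in[M].\tag{7}
$$

Reject if $|\hat\lambda_{i1}^{1/2}-\hat\lambda_{i2}^{1/2}|>2\rho$ for some $i$. From now on, fix a pilot sample that satisfies (7) and does not cause rejection.

The *index coordinates* are $1,3,4,\ldots,M$. For symbol $i$, an index coordinate $t$ is *light* if $\hat\lambda_{it}<\tau$. Otherwise it is *resolved*, and it receives the window

$$
[\lambda_t^-,\lambda_t^+]=\psi^{-1}\big([(j-1)\eta,(j+2)\eta]\big),\qquad j=\lfloor\psi(\hat\lambda_{it})/\eta\rfloor .
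$$

Coordinates $2$ and $M+1$ inherit the status and window of coordinate 1.

Under both $P_i$ and $Q_i$, the square root of each mean is within $3\rho$ of the square root of the estimate used to classify its coordinate. Since $\rho/\sqrt\tau=L^{-5}$, every light mean is at most $2\tau$ and every resolved mean is at least $\tau/2$. For a resolved coordinate, the values of $\psi$ at the mean and at the estimate differ by at most $6\rho+12L^{-5}\le\eta$. Hence every resolved mean lies in its window.

A *block* is a maximal set of symbols with the same statuses and windows. Let $W_0$ be the block with no resolved coordinate. A block is *interior* if all its coordinates are resolved. The remaining blocks are *boundary* blocks. Every block other than $W_0$ has at most $2\nu/\tau\le4n^2$ symbols.

**Lemma 10 (Number of blocks).** *The numbers of interior and boundary blocks are at most, respectively,*

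$$
J_1=L^{4M}n^{(M-1)/(M+1)},\qquad J_2=L^{4M}n^{(M-2)/M}.
$$

*Proof.* Consider blocks with $r$ resolved index coordinates, and put $\theta=n^{2/(r+2)}$. At most $M\nu/\theta=O(n^{r/(r+2)})$ symbols have a mean exceeding $\theta$. For the other symbols, each resolved value $\psi(\hat\lambda_{it})$ lies in $[\log\tau,\psi(\theta)+\eta]$. This allows $O(L^4n^{1/(r+2)})$ windows per coordinate. There are therefore $O(L^{4r}n^{r/(r+2)})$ such blocks. Interior blocks have $r=M-1$, and boundary blocks have $r\le M-2$. ∎

**Marks.** Replace every light count by its minimum with 7. Under either hypothesis, the probability that this changes any count is at most $(M+1)\nu(2\tau)^7=o(1)$. From now on $P_i$ and $Q_i$ denote the capped laws.

Within a block, write an outcome as $(h,y)$. Here $h$ lists the resolved counts, and the *mark* $y$ lists the capped light counts. The set $\mathcal Y$ of marks has at most $8^{M+1}$ elements. We denote the all-zero mark by $0$, so $\mathcal Y=\{0\}$ in an interior block. The laws factor as

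$$
P_i=F_i\otimes K_i,\qquad Q_i=F_i'\otimes K_i',\qquad K_i(y),K_i'(y)\le2\tau\ \text{ for }y\ne0.
$$

Let $\Lambda(y)=\sum_iK_i(y)$ and $\Lambda'(y)=\sum_iK'_i(y)$, with sums over the block.

### 5.2 The oracle's information in one block

Fix a block $W\ne W_0$ with $m$ symbols, and use the notation of Section 4. Let $\bar F=m^{-1}\sum_iF_i$, and let $U$ be uniform on $\mathcal Y$. Choose

$$
G=(1-\varepsilon)\frac{\bar P+\bar Q}2+\varepsilon\,\bar F\otimes U,\qquad
\varepsilon=\begin{cases}0&\text{if }W\text{ is interior},\\ 1/(Rm)&\text{if }W\text{ is a boundary block}.\end{cases}\tag{8}
$$

The second term gives a minimum weight to marks that are too rare to estimate. Let $E_W$ be the resulting energy. Let $\iota_W$ be 1 for a boundary block and 0 for an interior block.

**Lemma 11 (Block bound).** *If $E_W$ is at most a sufficiently small constant, then*

$$
H^2(\mathsf P,\mathsf Q)\le C\big(E_W+e^{-cL^2}\big)+C\,\iota_W L^8\sqrt{E_W/R}.
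$$

*Proof.* We verify (5), bound $\beta$, and apply Theorem 8.

*Variation within the block.* Two points $\lambda,\lambda'$ in one window satisfy $2|\sqrt\lambda-\sqrt{\lambda'}|\le3\eta$ and $|\log(\lambda/\lambda')|\le3\eta$. Hence

$$
\lambda\le4\lambda',\qquad(\lambda-\lambda')^2\le25\eta^2\lambda'.\tag{9}
$$

By (1), $\sum_hF_i^2/F_j\le1+C\eta^2$. By convexity, this remains true when $F_j$ is replaced by any mixture of $F_1,\ldots,F_m$. For a fixed mark $y$, the function $\sum_jP_j(\cdot,y)$ is $\Lambda(y)$ times such a mixture. Therefore $v:=m^{-1}\sum_i\chi^2(P_i\|\bar P)$ satisfies

$$
1+v\le(1+C\eta^2)\sum_{y:\Lambda(y)>0}\frac{\sum_iK_i(y)^2}{\Lambda(y)}\le(1+C\eta^2)(1+2\tau|\mathcal Y|).
$$

Thus $v=O(L^{-8})$.

*Condition (5).* By (8),

$$
m(\bar P-G)=-\frac{1-\varepsilon}2\sum_i(Q_i-P_i)+m\varepsilon\bar P-m\varepsilon\,\bar F\otimes U.
$$

Since $G\ge\bar P/4$ and $G\ge\varepsilon\bar F\otimes U$, the last two terms have squared norms at most $4m\varepsilon^2$ and $m\varepsilon$. It follows that

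$$
\|m(\bar P-G)\|^2\le C(E_W+\iota_W/R).\tag{10}
$$

Also, $\sum_i\|P_i-G\|^2\le8v+2\|m(\bar P-G)\|^2$. Hence (5) holds.

*The single-observation posteriors.* Call $h$ *typical* if $|\sqrt{h_t}-\sqrt{\lambda_t^-}|\le L$ in every resolved coordinate. By (2), atypical values have probability at most $Ce^{-(L-1)^2}$ under each $F_i$. For typical $h$ and $\lambda$ in the window of coordinate $t$,

$$
\big|\partial_\lambda\log\pi_\lambda(h_t)\big|=\frac{|h_t-\lambda|}{\lambda}\le\frac{4L^2(\sqrt\lambda+1)}\lambda=4L^2\psi'(\lambda).
$$

Integrating over the window gives $F_i(h)/F_j(h)=1+O(L^{-2})$. Thus, for typical $h$,

$$
\kappa_i(h,y)=\big(1+O(L^{-2})\big)\frac{K_i(y)}{\Lambda(y)}.
$$

Call $(h,y)$ *regular* if $h$ is typical and either $y=0$ or $\Lambda(y)\ge L^4\tau$. Put $d(z)=(\kappa_i(z)-1/m)_{i\le m}$. For every outcome, $\|d(z)\|_2^2\le\max_i\kappa_i(z)\le1$.

If $z$ is regular and $y=0$, then $K_i(0)=1-O(\tau)$ gives $m\kappa_i(z)=1+O(L^{-2})$. In particular, $z$ is balanced. If $z$ is regular and $y\ne0$, then $\max_i\kappa_i(z)\le4L^{-4}$. In both cases $\|d(z)\|_2\le CL^{-2}$. Since $m\le4n^2$, the other outcomes satisfy

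$$
m\bar P(\text{not regular})\le e^{-cL^2}+C\iota_WL^4\tau=o(1).\tag{11}
$$

*The probability $\beta$.* Let $z_1,\ldots,z_m$ be i.i.d. from $\bar P$. Then

$$
\Delta=\sum_jd(z_j),\qquad \mathbb E\,d(z_j)=0,\qquad \sum_j\mathbb E\|d(z_j)\|_2^2=v.
$$

Let $\tilde d$ equal $d$ on regular outcomes and zero elsewhere. By (11), the mean of $\sum_j\tilde d(z_j)$ has norm $o(1)$.

We use the Hilbert-space Bernstein inequality (Pinelis, 1994): if independent centered vectors have norms at most $b$ and total second moment at most $v$, then their sum has norm at least $t$ with probability at most $2\exp(-t^2/(2v+2bt))$. Apply it to the centered versions of $\tilde d(z_j)$, with $b=CL^{-2}$ and $t=1/8$. This gives

$$
\mathbb P\Big(\Big\|\sum_j\tilde d(z_j)\Big\|_2>\frac14\Big)\le2e^{-cL^2}.
$$

By Markov's inequality, more than $m/2$ of the marks are nonzero with probability at most $C\iota_W\tau$. If neither of these two events occurs and all $z_j$ are regular, Lemma 7 applies. Consequently,

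$$
\beta\le Ce^{-cL^2}+C\iota_WL^{16}/R.
$$

Insert this bound and (10) into Theorem 8, and use $\sqrt{E_We^{-cL^2}}\le E_W+e^{-cL^2}$. ∎

### 5.3 Stages two and three: estimating the energies

Samples from $p_1,\ldots,p_M$ allow us to simulate both experiments in (3). For the last coordinate, we use a fresh sample from $p_1$ or $p_2$.

**Stage two.** Simulate each experiment $R$ times. In each block, let $S(y)$ and $S'(y)$ count the occurrences of mark $y$ in the two sets of simulations. In $W_0$ we count only nonzero marks. By (2) and Lemma 10, with probability $1-o(1)$ all these counts satisfy

$$
\big|\sqrt{S(y)}-\sqrt{R\Lambda(y)}\big|\le L,\qquad
\big|\sqrt{S'(y)}-\sqrt{R\Lambda'(y)}\big|\le L.\tag{12}
$$

Reject if $|\sqrt{S(y)}-\sqrt{S'(y)}|>2L$ for some nonzero mark in $W_0$. From now on, fix counts that satisfy (12) and do not cause rejection.

**Lemma 12 (The block with no resolved coordinate).** *The two laws of the profile of $W_0$ are within total variation $o(1)$.*

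*Proof.* We use the following result of Roos (1999). For independent marks with laws $K_i$, the vector counting the nonzero marks is within total variation

$$
8.8\sum_{y\ne0:\,\Lambda(y)>0}\frac{\sum_iK_i(y)^2}{\Lambda(y)}
$$

of a vector of independent $\operatorname{Poi}(\Lambda(y))$ variables. The bound extends from finitely to countably many marks by taking limits, since these means are finite. Here it is $O(\tau)$, and the same holds for the $K_i'$.

By (12) and the absence of rejection, $|\sqrt{\Lambda(y)}-\sqrt{\Lambda'(y)}|\le4L/\sqrt R$. Since $H^2(\pi_a,\pi_b)\le(\sqrt a-\sqrt b)^2$, the two Poisson vectors are within total variation $O(L/\sqrt R)$. ∎

**An observable norm.** For $W\ne W_0$, define

$$
\hat\Lambda(y)=\frac{S(y)+S'(y)+2L^2}R,\qquad
\omega(h)=\prod_{t\text{ resolved}}\Big(\frac1{\pi_{\lambda_t^-}(h_t)}+\frac1{\pi_{\lambda_t^+}(h_t)}\Big),
$$

$$
|f|_W^2=\sum_{h,y}\frac{\omega(h)f(h,y)^2}{\hat\Lambda(y)}.
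$$

By (12),

$$
\tfrac12(\Lambda+\Lambda')\le\hat\Lambda\le6L^2(\Lambda+\Lambda'+1/R).\tag{13}
$$

The function $\lambda\mapsto\pi_\lambda(s)$ is log-concave, so its minimum over a window is attained at an endpoint. Thus $F_i,F_i'\ge1/\omega$. For a boundary block, (8) gives

$$
mG(h,y)\ge c\,\frac{\Lambda(y)+\Lambda'(y)+1/R}{\omega(h)}.
$$

The same holds for an interior block, where $\Lambda+\Lambda'=2m$. Together with (13), this shows that $\|f\|^2\le CL^2|f|_W^2$.

Put $\sigma_i=Q_i-P_i$ and $\Theta_W=(\sum_i\sigma_i,\sigma_1,\ldots,\sigma_m)$. With the direct-sum norm,

$$
E_W\le CL^2|\Theta_W|_W^2.\tag{14}
$$

**Lemma 13 (Unbiased estimation).** *From Poisson samples of expected size $O(n)$, one can form estimates $\hat\Theta_W$ that are independent across blocks $W\ne W_0$ and satisfy*

$$
\mathbb E\hat\Theta_W=\Theta_W,\qquad\mathbb E|\hat\Theta_W-\Theta_W|_W^2\le C.
$$

*Proof.* For an integer $V\ge0$, let $\phi_V$ be the $\operatorname{Binomial}(V,1/8)$ mass function. If $V\sim\operatorname{Poi}(8\lambda)$, then $\mathbb E\phi_V=\pi_\lambda$ by Poisson thinning. Appendix B and (9) show that

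$$
\mathbb E\sum_s\frac{\phi_V(s)^2}{\pi_\gamma(s)}\le2e^2\tag{15}
$$

whenever $\lambda$ and $\gamma$ lie in one window.

For each resolved coordinate $t$ of $P_i$, obtain an independent count $V_{it}$ with eight times the mean of that coordinate. Independently obtain a mark $Y_i\sim K_i$. Then $\hat P_i=(\bigotimes_t\phi_{V_{it}})\otimes\delta_{Y_i}$ is unbiased for $P_i$, and (15) gives

$$
\mathbb E|\hat P_i|_W^2\le(4e^2)^{M+1}\sum_y\frac{K_i(y)}{\hat\Lambda(y)}.
$$

Construct $\hat Q_i$ in the same way, and put $\hat\sigma_i=\hat Q_i-\hat P_i$. A bounded number of Poisson samples, each of expected size at most $8\nu$, supplies these counts for all symbols at once. The counts are independent across symbols.

The first inequality in (13) yields $\sum_{i\in W}\mathbb E|\hat\sigma_i|_W^2\le C$. Take $\hat\Theta_W=(\sum_i\hat\sigma_i,\hat\sigma_1,\ldots,\hat\sigma_m)$. By independence, its mean squared error is $2\sum_i\mathbb E|\hat\sigma_i-\sigma_i|_W^2\le C$. ∎

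**Stage three.** Let $\Xi_W$ and $\Xi'_W$ be independent averages of $R$ independent copies of $\hat\Theta_W$. Let $\mathcal J_1$ be the family of interior blocks and $\mathcal J_2$ the family of boundary blocks. For $a\in\{1,2\}$, put

$$
\Gamma_a=\sum_{W\in\mathcal J_a}\langle\Xi_W,\Xi_W'\rangle_W,\qquad T_a=\frac{L\sqrt{J_a}}R .
$$

Reject if $\Gamma_1>T_1$ or $\Gamma_2>T_2$.

### 5.4 Completion of the proofs

*Proof of Proposition 9.* The statistic $\Gamma_a$ has mean $\mu_a=\sum_{W\in\mathcal J_a}|\Theta_W|_W^2$. The errors $\Xi_W-\Theta_W$ and $\Xi'_W-\Theta_W$ are independent and centered, with second moments at most $C/R$. Expanding each inner product and using independence across blocks gives

$$
\operatorname{Var}\Gamma_a\le C\Big(\frac{\mu_a}R+\frac{J_a}{R^2}\Big).
$$

By Chebyshev's inequality, $\mathbb P(\Gamma_a>T_a)=O(L^{-2})$ if $\mu_a=0$. Likewise, $\mathbb P(\Gamma_a\le T_a)=O(L^{-1})$ if $\mu_a\ge2T_a$.

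Suppose $p_1=p_2$. On the events (7) and (12), the first two stages do not reject. Since $\mu_1=\mu_2=0$, the test accepts with probability $1-o(1)$.

Now suppose $\mathcal D(p)\ge1/4$, the events (7) and (12) hold, and the first two stages do not reject. It suffices to show that $\mu_a\ge2T_a$ for some $a$. Assume the contrary. Then (14) gives

$$
\sum_{W\in\mathcal J_a}E_W\le\frac{CL^3\sqrt{J_a}}R\qquad(a=1,2).\tag{16}
$$

We have $J_2\le J_1$. Moreover,

$$
\frac{M-1}{2(M+1)}\le\frac{3(M-2)}{4M},
$$

because this is equivalent to $(M-3)(M+2)\ge0$. Hence both sums in (16) are $o(1)$, and Lemma 11 applies to every block other than $W_0$. Sum its bound over the blocks, using Cauchy–Schwarz for the boundary terms:

$$
\sum_{W\ne W_0}H^2(\mathsf P_W,\mathsf Q_W)
\le o(1)+CL^8\Big(\frac{J_2}R\sum_{W\in\mathcal J_2}E_W\Big)^{1/2}
\le o(1)+\frac{CL^{10}J_2^{3/4}}R=o(1).\tag{17}
$$

The blocks are independent, and their multisets of outcomes determine the profile of the capped counts. Capping changes the counts with probability $o(1)$. Therefore (17) and Lemma 12 imply $\mathcal D(p)=o(1)$, a contradiction.

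The three stages use a Poisson number of samples from each distribution, with mean $O(Rn)$. A fixed sample of size $O(Rn)$ supplies them with probability $1-o(1)$; if it does not, the test accepts. No step uses the names of symbols, so the test is symmetric. ∎

*Proof of Theorem 1.* The lower bound follows from Theorem 4. For the upper bound, take sequences of length $CRn$.

For each ordered pair of distinct classes $(j,j')$, run the test of Proposition 9. Use $X_j$ as its first input, $Z$ as its second input, and the $M-2$ sequences $X_t$ with $t\notin\{j,j'\}$ as its remaining inputs. Output the smallest $j$ for which all tests $(j,j')$ accept. If there is no such $j$, output 1.

Every test $(j^*,j')$ has equal first and second distributions, so it accepts with probability $1-o(1)$. For $j\ne j^*$, the inputs of test $(j,j^*)$ come from a reordering of $p$. This reordering is $n$-classifiable, so the test rejects with probability $1-o(1)$ by Lemma 2 and Proposition 9. A union bound shows that the output is $j^*$ with probability $1-o(1)$. Finally, $Rn=O(n^{\alpha_M}L^{3M+12})$. ∎

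## 6. Discussion

The proof separates two costs, each a multiple of the oracle's sample size. Interior blocks cost about $J_1^{1/2}$. Boundary blocks are fewer, but they may contain events that are rare even in the larger sample, and they cost about $J_2^{3/4}$. The two exponents coincide for three classes, and the boundary cost dominates for four or more. With only two classes there are no boundary blocks, so the mechanism behind $\alpha_M$ is absent from the binary problem.

The logarithmic gap in Theorem 1 remains open. So does the dependence on a growing number of classes, since our constants are exponential in $M$. Matching an oracle whose error tends to zero quickly would also require stronger tail bounds than the second-moment estimate used in stage three.

## AI Disclosure

This paper, including its proofs, was produced by an AI system.

## Appendix A. Uniform accuracy of the pilot

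We prove (7) without a bound on the alphabet size. Fix $t\in[M]$. Make each symbol with $\lambda_{it}>\rho^2/8$ its own group. Collect the other symbols greedily into groups with total mean in $(\rho^2/8,\rho^2/4]$. This leaves at most one further group, possibly infinite, with total mean at most $\rho^2/8$. There are at most $8\nu/\rho^2+1$ groups.

Apply (2), with deviation $L/2$, to the total pilot count of each group. Except with probability

$$
2(8\nu/\rho^2+1)e^{-L^2/4}=o(1),
$$

the square root of every group's total mean is estimated within $\rho/2$. This proves (7) for the symbols with $\lambda_{it}>\rho^2/8$. For every other symbol, both $\lambda_{it}^{1/2}$ and $\hat\lambda_{it}^{1/2}$ lie in $[0,\rho]$, so (7) holds again. A union bound over $t$ completes the argument.

## Appendix B. Second moment of the thinning estimator

Let $V\sim\operatorname{Poi}(8\lambda)$, and thin the same $V$ points twice, independently, with retention probability $1/8$. Then $\mathbb E\phi_V(s)^2$ is the probability that both thinnings retain exactly $s$ points.

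Put $a=\lambda/8$ and $b=7\lambda/8$. The numbers of points retained by both thinnings, by only the first, and by only the second are independent Poisson variables with means $a$, $b$ and $b$. For $\gamma>a$,

$$
\begin{aligned}
\mathbb E\sum_s\frac{\phi_V(s)^2}{\pi_\gamma(s)}
&=\sum_{r,j\ge0}\frac{\pi_a(r)\pi_b(j)^2}{\pi_\gamma(r+j)}\\
&=e^{\gamma-a-2b}\sum_{j\ge0}\frac{(b^2/\gamma)^j}{j!}\sum_{r\ge0}\binom{r+j}{r}\Big(\frac a\gamma\Big)^r\\
&=\frac\gamma{\gamma-a}\exp\frac{(\gamma-\lambda)^2}{\gamma-a}.
\end{aligned}
$$

The last step uses $\sum_r\binom{r+j}rx^r=(1-x)^{-j-1}$. If $\lambda$ and $\gamma$ lie in one window, (9) gives $a\le\gamma/2$ and $(\gamma-\lambda)^2\le\gamma$. The expression is then at most $2e^2$, which proves (15).
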